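# Constant-Factor Optimality of Sampling for Queries That Skip a Constant Fraction of a Boolean Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antijoin cardinality is hard to estimate from samples, which raises the question of whether another synopsis of the same size could do better. We answer this question for all bounded aggregates of a Boolean column. Suppose the column has $u$ entries, a $c$-bit synopsis is built before the keys of the query are known, and the query is any $[0,1]$-valued function of the entries at no more than $(1-\varepsilon)u$ keys. We prove that a uniform sample of $O((c+\log(1/\delta))/\varepsilon^3)$ entries matches the worst-case mean-squared error of the synopsis up to an additive $\delta$. A similar bound holds for the average error under any workload that treats keys symmetrically and skips a constant fraction of the occurrences of each value. As a consequence, sampling complexity determines the one-way communication complexity of every decision problem of this form. For an antijoin with $n$ outer rows and sufficiently long disjoint candidate lists, additive error $\alpha n$ with constant $\alpha\le1/6$ costs $\Theta(u/\log n)$ bits. The general result is information-theoretic and makes no claim about running time.

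## 1. INTRODUCTION

A query optimizer estimates cardinalities from synopses that were built before the query arrived. Samples are attractive in this role because one sample serves every predicate. Their weakness is accuracy, and antijoins are a severe case: a row with no match in the sample may still have matches in the table.

Rusu et al. [2015], building on Joshi and Jermaine [2009], address this weakness by learning a prior from the workload. They keep one simple random sample per relation, because the more accurate correlated samples must be rebuilt for each predicate. This design leaves a basic question open. *Among all synopses built without knowing the predicate, how much is lost by choosing a sample?* Sketches, filters, and learned models read every row, and might be expected to use their space far better.

*Motivating Example.* A large table `item` has a Boolean column `late`. At query time, a temporary table `manifest` groups some of the items into shipments, and we count the shipments with no late item.

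```sql
SELECT COUNT(*) FROM shipment r WHERE NOT EXISTS
  (SELECT * FROM manifest m, item s
   WHERE m.shipment = r.id AND m.item = s.id AND s.late)
```

The synopsis of `late` was built before `manifest` existed. We show that if manifests mention at most 99% of the items, no such synopsis can give a worst-case guarantee in asymptotically less space than a sample. This holds even when the estimator reads all of `manifest`, and it remains true when the count is replaced by any other bounded function of the flags involved.

*Problem Statement and Contributions.* We compare uniform samples with arbitrary synopses of a column, when the synopsis does not know which keys the query will read.

- We convert any estimator based on a $c$-bit synopsis into a sampling-based estimator, at an arbitrarily small additive cost in mean-squared error (Theorem 2.1). The query must skip a constant fraction of the occurrences of each value. For a fixed number of values and fixed additive cost, the sampling rate is $O(c/\ell)$, where $\ell$ is the frequency of the rarest value.
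- For Boolean columns and queries that skip a constant fraction of the entries, we characterize the optimal synopsis size of every decision problem up to a constant factor (Corollary 9.2). Tight bounds were known for particular families, most recently Boolean Hidden Partition [Bun et al. 2026]. Their classical lower bound is a special case.
- Under the same skipping condition, training the synopsis on a key-symmetric workload does not change the comparison (Corollary 9.3).
- We determine the optimal synopsis size for antijoins with disjoint candidate lists, both for constant list length and for long lists (Theorem 9.4).

*Organization.* Section 2 states the problem and the main theorem, and Section 3 examines three competing synopses. Section 4 outlines the proof, which occupies Sections 5–8. Applications follow in Section 9, related work in Section 10, and conclusions in Section 11.

## 2. THE SYNOPSIS PROBLEM

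Let $U$ be a set of $u$ keys and $\Sigma$ a finite set of at least two values. A *column* is a map $x:U\to\Sigma$. A Boolean column may record which rows pass a selection, or which keys of a domain occur in a relation.

A *query* consists of a tuple $I=(i_1,\dots,i_N)$ of distinct keys and an aggregate $G:\Sigma^N\to[0,1]$. Its *pattern* is $z=(x(i_1),\dots,x(i_N))$ and its answer is $G(z)$. For an antijoin, each outer row has a list of candidate keys, and $G$ is the fraction of lists that contain only zeros. Since $G$ is arbitrary, it can also express overlapping lists, nested subqueries, or the rescaled logarithm of one plus a cardinality.

A *$c$-bit scheme* consists of a randomized map from $x$ to a synopsis $M\in\{0,1\}^c$ and an estimator $g(M,I)\in[0,1]$. The two may share a random seed that is independent of $(x,I)$ and is not counted in $c$. Both may be tailored to $G$ and may use unlimited time. Only $I$ is withheld from the synopsis.

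In a *sample of rate $q$*, the seed selects each key independently with probability $q$, and the values of the selected keys are stored in key order. For a Boolean column this takes $qu$ bits in expectation. The sample reveals each coordinate of $z$ independently with probability $q$.

Fix a *histogram*, that is, positive integers $(\ell_a)_{a\in\Sigma}$ with sum $u$, and put $\ell=\min_a\ell_a$. A pattern has *slack $\varepsilon$* if it contains each value $a$ at most $(1-\varepsilon)\ell_a$ times. For such a pattern $z$, let $\mathcal D_z$ be the following distribution. Draw $x$ uniformly among the columns with the given histogram, and then draw $I$ uniformly among the tuples that have pattern $z$ in $x$.

**THEOREM 2.1.** *Fix a histogram, $N$, and $\varepsilon,\delta\in(0,1)$, and suppose that*
$$
\frac{2560\,\bigl(c+\ln(2|\Sigma|/\delta)\bigr)}{\varepsilon^2\ell}\;\le\; q\;\le\;1 .
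$$
*For every $c$-bit scheme with estimator $g$, there is a randomized estimator $\hat g\in[0,1]$ that sees only the coordinates of $z$ revealed by a sample of rate $q$ and has the following property. For every pattern $z$ with slack $\varepsilon$ and every $y\in[0,1]$,*
$$
\mathbb E\,(\hat g-y)^2\;\le\;\mathbb E_{\mathcal D_z}\,(g(M,I)-y)^2+\delta .
$$

Taking $y=G(z)$ compares mean-squared errors. The left side depends on the instance only through $z$. Hence the error of the sample on *every* instance with pattern $z$ is bounded by the *average* error of the synopsis under $\mathcal D_z$, plus $\delta$.

## 3. COMPETING SYNOPSES

Three examples explain the hypotheses of the theorem and the form of its conclusion.

### 3.1. A Correlated Synopsis

A synopsis that knows $I$ can simply store the answer. Correlated samples [Acharya et al. 1999] exploit knowledge of this kind and lie outside our model.

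### 3.2. A Linear Synopsis

Store $u-N+10$ random parities of a Boolean column. To test whether $z$ is all ones, check whether some column equal to one on $I$ has these parities. There are $2^{u-N}$ such columns, so the test errs with probability at most $2^{-10}$.

A sample needs rate at least $1/3$ to distinguish all ones from a single zero with success probability $2/3$. Thus slack is necessary, and when $N=(1-\varepsilon)u$ a sample can lose a factor of order $1/\varepsilon$.

### 3.3. A Majority Synopsis

Split a uniformly random Boolean column into $c$ blocks of equal odd size, and store the majority of each. This predicts every entry with advantage $\Theta(\sqrt{c/u})$, whereas a sample of rate $O(c/u)$ has advantage $O(c/u)$.

A sample of comparable size therefore cannot reproduce everything that a synopsis outputs. Our proof instead transforms one numerical estimator while controlling its first two moments.

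## 4. REPLACING A SYNOPSIS BY A SAMPLE

### 4.1. High-Level Description

We remove the keys from the estimator one at a time. With everything else fixed, the estimator is a function $h$ of one key $i_t$, which is a random key of value $z_t$. Averaging $h$ over about $1/q$ keys of that value reduces its variance by a factor of about $q$. This pays for using the average only with probability about $q$ and reweighting it. Only in that case must we know $z_t$.

In the remaining case we output a number $\kappa$, the *anchor*. It must be close to the conditional mean of $h(i_t)$, although that mean depends on the unknown pattern. Lemma 6.1 shows that one anchor serves all patterns.

Averaging consumes keys, while removing $i_t$ releases one. We arrange that consumption only slightly exceeds release, so that any constant slack suffices.

### 4.2. Parameters and Framework

Put
$$
b=c+\ln\frac{2|\Sigma|}{\delta},\qquad \eta=\frac\varepsilon4,\qquad k=\lceil\eta\ell\rceil,\qquad p=\Bigl\lfloor\frac2q\Bigr\rfloor,\qquad \rho=\frac{1+\eta}{p}.
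$$
Then $b\ge1$. Since $p\ge4/(3q)$, we have $\rho\le q$. The hypothesis on $q$ gives
$$
p\le\frac{\eta^2\ell}{80b},\qquad\text{and hence}\qquad k\ge p,\quad k\ge40b,\quad \frac{80b}{k}\le\frac\eta p. \tag{1}
$$

**ALGORITHM 1: The Sampling-Based Estimator $\hat g$**

*Offline processing*

1. Flatten the synopsis (Section 5).
2. Using anchors (Section 6), define functions $g=g_N,g_{N-1},\dots,g_0$ (Section 7).

*Online processing* (Section 8)

3. Thin the sample to rate $\rho$.
4. Draw an artificial column $x'$ uniformly with the given histogram, and compute its flattened synopsis $M'$.
5. Draw uniformly random disjoint sets $D_j$, one for each sampled $j$, where $D_j$ has $p$ keys of value $z_j$ in $x'$. Set $D_j=\emptyset$ for the other $j$. If there are too few keys, return $0$.
6. Return $g_0(M';D_1,\dots,D_N)$, clipped to $[0,1]$.

## 5. FLATTENING PHASE

It suffices to prove the theorem for each fixed seed of the scheme, because $\hat g$ can draw that seed itself. We include any randomness of $g$ in the seed, so $g$ is now deterministic.

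With probability $\delta/2$, replace the synopsis by a uniformly random $c$-bit string. Since $g$ and $y$ lie in $[0,1]$, this increases the mean-squared error by at most $\delta/2$.

From now on, $M$ denotes this flattened synopsis and $W(M\mid x)$ its conditional probability. For all $M$ and $x$,
$$
e^{-b}\le W(M\mid x)\le1. \tag{2}
$$
The benefit of this two-sided bound is that it survives any conditioning on part of the column.

## 6. ANCHORING PHASE

Let $\Omega$ be a finite set with $|\Omega|\ge k$. A distribution on the $k$-subsets of $\Omega$ is *flat* if the probabilities of any two $k$-subsets differ by a factor of at most $e^b$. For $h:\Omega\to\mathbb R$, write $\bar h(A)$ for the average of $h$ over $A$.

**LEMMA 6.1.** *Let $b\ge1$ and $k\ge40b$. For every $h:\Omega\to\mathbb R$ there is a number $\kappa$ such that, for every flat random set $A$,*
$$
\mathbb E\,(\bar h(A)-\kappa)^2\le\frac{80b}{k}\,\operatorname{Var}h(i),
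$$
*where $i$ is a uniformly random element of $A$ and the variance is over both $A$ and $i$.*

PROOF. The flat distributions form a nonempty compact set. Choose one that minimizes $\operatorname{Var}h(i)$. Let $\kappa$ and $\sigma_*^2$ be the mean and variance of $h(i)$ under it.

Now take any flat distribution, with corresponding mean $\mu$ and variance $\sigma^2\ge\sigma_*^2$. Draw $A$ from it, and independently draw $A^*$ from the minimizer. Put
$$
Q=\mathbb E(\bar h(A)-\kappa)^2,\qquad Z=\sum_{i\in A}h(i)-\sum_{i\in A^*}h(i).
$$
Jensen's inequality gives $(\mu-\kappa)^2\le Q$ and $k^2Q\le\mathbb E Z^2$.

Match $A\setminus A^*$ to $A^*\setminus A$ by a uniformly random bijection. Condition on $A\cap A^*$ and on the set of unordered matched pairs. Write each pair as $\{v_r,w_r\}$, using a fixed order on $\Omega$. What remains random is a vector of signs, with $s_r=1$ if $v_r\in A$ and $s_r=-1$ otherwise. We have
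$$
Z=\sum_r s_rd_r,\qquad d_r=h(v_r)-h(w_r).
$$
The conditional probability of a sign vector is proportional to the product of the probabilities of the two sets it determines. By flatness, it is at most $e^{2b}$ times the uniform probability.

Let $\Gamma=\sum_r d_r^2$ and suppose $\Gamma>0$. For uniform signs and an independent standard Gaussian $\xi$, the inequality $\cosh t\le e^{t^2/2}$ gives
$$
\mathbb E\,e^{Z^2/(4\Gamma)}=\mathbb E\,e^{\xi Z/\sqrt{2\Gamma}}\le\mathbb E\,e^{\xi^2/4}=\sqrt2 .
$$
Under the actual conditional distribution, this expectation is therefore at most $\sqrt2\,e^{2b}$. By Jensen's inequality, the conditional expectation of $Z^2$ is at most $(8b+2\ln2)\Gamma\le10b\,\Gamma$. This also holds when $\Gamma=0$.

Each pair has one element in $A$ and one in $A^*$, so
$$
\Gamma\le2\sum_{i\in A}(h(i)-\kappa)^2+2\sum_{i\in A^*}(h(i)-\kappa)^2 .
$$
Taking expectations,
$$
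\mathbb E\,\Gamma\le2k\bigl(\sigma^2+(\mu-\kappa)^2\bigr)+2k\sigma_*^2\le4k\sigma^2+2kQ .
$$
It follows that $Q\le(40b/k)\sigma^2+(20b/k)Q$. Since $20b/k\le1/2$, the lemma follows. ∎

**LEMMA 6.2.** *Use the parameters of Section 4.2, and let $h,\kappa,A,i$ be as in Lemma 6.1. Let $D$ be a uniform $p$-subset of $A$, and let $B$ be an independent Bernoulli variable of mean $\rho$. Define*
$$
H=\kappa+\frac B\rho\,\bigl(\bar h(D)-\kappa\bigr).
$$
*Then $\mathbb E(H-y)^2\le\mathbb E(h(i)-y)^2$ for every real $y$.*

PROOF. The variables $H$ and $h(i)$ have the same mean, so it suffices to compare variances. Let $\sigma^2=\operatorname{Var}h(i)$.

Given $A$, the average $\bar h(D)$ has mean $\bar h(A)$ and variance at most $\operatorname{Var}(h(i)\mid A)/p$. Also, $\mathbb E\operatorname{Var}(h(i)\mid A)\le\sigma^2$. Lemma 6.1 and (1) now give
$$
\mathbb E(\bar h(D)-\kappa)^2\le\Bigl(\frac1p+\frac{80b}{k}\Bigr)\sigma^2\le\rho\,\sigma^2 .
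$$
Hence $\operatorname{Var}H\le\mathbb E(H-\kappa)^2=\mathbb E(\bar h(D)-\kappa)^2/\rho\le\sigma^2$. ∎

## 7. REPLACEMENT PHASE

*The Estimators.* A *$t$-view* is a list
$$
(M;\ i_1,\dots,i_t;\ D_{t+1},\dots,D_N)
$$
in which each $D_j$ is empty or consists of $p$ keys, and no key occurs twice. Deleting $i_t$ leaves a *context* $C$. Let $\Omega_C$ be the set of keys that do not occur in $C$.

We define a real function $g_t$ on $t$-views by downward induction, starting from $g_N=g$. For $i\in\Omega_C$, let $h_C(i)$ be the value of $g_t$ on $C$ with $i_t=i$. Let $\kappa_C$ be an anchor for $h_C$ from Lemma 6.1, or $0$ if $|\Omega_C|<k$. Set
$$
g_{t-1}(C,D_t)=
\begin{cases}
\kappa_C, & D_t=\emptyset,\\[2pt]
\kappa_C+\bigl(\bar h_C(D_t)-\kappa_C\bigr)/\rho, & |D_t|=p.
\end{cases}
\tag{3}
$$
None of these functions depends on the pattern.

*The Random Views.* Fix a pattern $z$ with slack $\varepsilon$. Draw $(x,I)$ from $\mathcal D_z$, and let $V_N=(M;I)$. Independently, draw independent Bernoulli variables $B_1,\dots,B_N$ of mean $\rho$. Define
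$$
F_t=\ell_{z_t}-\#\{j<t:z_j=z_t\}-p\cdot\#\{j>t:z_j=z_t,\ B_j=1\}.
$$
Let $\mathcal E_t$ be the event that $F_s\ge k$ for all $s\ge t$, and let $\mathcal E_{N+1}$ be the sure event. The event $\mathcal E_t$ depends only on $B_{t+1},\dots,B_N$.

On $\mathcal E_t$, obtain $V_{t-1}$ from $V_t$ as follows. Delete $i_t$, leaving the context $C_t$. The set
$$
T_t=\{i\in\Omega_{C_t}:x(i)=z_t\}
$$
has exactly $F_t\ge k\ge p$ elements. Let $D_t$ be a uniform $p$-subset of $T_t$ if $B_t=1$, and empty otherwise.

Say that a view or context *fits* $x$ if each of its keys $i_j$ has value $z_j$, and each of its sets $D_j$ consists of $pB_j$ keys of value $z_j$. The construction maintains the following invariant.

> Given $x$, $M$, and values of the $B_j$ in $\mathcal E_{t+1}$, the view $V_t$ is uniform among the $t$-views with synopsis $M$ that fit $x$.

This holds for $t=N$ by the definition of $\mathcal D_z$. For the induction step, every fitting context has exactly $F_t$ fitting extensions by a key $i_t$, so $C_t$ is uniform. Every fitting context also has exactly $\binom{F_t}{pB_t}$ fitting extensions by a set $D_t$, so $V_{t-1}$ is uniform.

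**LEMMA 7.1.** *For every real $y$,*
$$
\mathbb E\bigl[(g_0(V_0)-y)^2\,\mathbf 1_{\mathcal E_1}\bigr]\le\mathbb E\,(g(M,I)-y)^2 .
$$

PROOF. Fix $t$. Condition on values of $B_{t+1},\dots,B_N$ in $\mathcal E_t$, and on $C_t=C$. The coin $B_t$ is still independent of $x$ and has mean $\rho$.

The number of contexts that fit a column depends only on its histogram. By the invariant and Bayes' rule, the conditional probability of a column $x$ with the given histogram is therefore proportional to
$$
W(M\mid x)\cdot\mathbf 1[C\text{ fits }x].
$$

Let $A$ be a uniform $k$-subset of $T_t$. For a $k$-subset $A_0$ of $\Omega_C$, the conditional probability that $A=A_0$ is proportional to $\sum_x W(M\mid x)$. The sum ranges over the columns with the given histogram that $C$ fits and that equal $z_t$ on $A_0$. By permuting $\Omega_C$, we see that the number of terms is the same for every $A_0$. By (2), each term lies in $[e^{-b},1]$. Thus $A$ is flat.

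Under our conditioning, $i_t$ has the distribution of a uniform element of $A$. When $B_t=1$, the set $D_t$ has the distribution of a uniform $p$-subset of $A$. We can therefore apply Lemma 6.2 to $h_C$ and (3). Averaging over the conditioning gives
$$
\mathbb E\bigl[(g_{t-1}(V_{t-1})-y)^2\mathbf 1_{\mathcal E_t}\bigr]
\le\mathbb E\bigl[(g_t(V_t)-y)^2\mathbf 1_{\mathcal E_t}\bigr]
\le\mathbb E\bigl[(g_t(V_t)-y)^2\mathbf 1_{\mathcal E_{t+1}}\bigr].
$$
Chaining these inequalities for $t=1,\dots,N$ proves the lemma. ∎

## 8. SIMULATION PHASE

We first show that the process rarely runs out of keys.

**LEMMA 8.1.** $\Pr[\mathcal E_1]\ge1-\delta/2$.

PROOF. Let $N_a$ be the number of occurrences of $a$ in $z$. The slack condition gives
$$
(1+\eta)N_a\le(1+\eta)(1-4\eta)\ell_a\le(1-3\eta)\ell_a .
$$
Put $Y_{a,t}=\sum_{j>t,\;z_j=a}(B_j-\rho)$. Since $p\rho=1+\eta$, for $a=z_t$ we have
$$
F_t\ge\ell_a-(1+\eta)N_a-pY_{a,t}\ge3\eta\ell_a-pY_{a,t}.
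$$
As $F_t$ is an integer, it is at least $k$ whenever $Y_{a,t}\le2\eta\ell_a/p$.

For decreasing $t$, the sums $Y_{a,t}$ form a martingale. Moreover, $\mathbb E\,e^{\eta(B_j-\rho)}\le e^{\rho\eta^2}$ and $\rho N_a\le\ell_a/p$. Doob's maximal inequality and (1) give
$$
\Pr\Bigl[\max_tY_{a,t}>\frac{2\eta\ell_a}{p}\Bigr]
\le\exp\Bigl(\rho N_a\eta^2-\frac{2\eta^2\ell_a}{p}\Bigr)
\le e^{-\eta^2\ell/p}\le e^{-80b}\le\frac{\delta}{2|\Sigma|}.
$$
A union bound over $a$ completes the proof. ∎

PROOF OF THEOREM 2.1. Run Algorithm 1, and let $B_j$ indicate that coordinate $j$ is in the thinned sample. The algorithm reads $z_j$ only when $B_j=1$.

Given values of the $B_j$ in $\mathcal E_1$, the invariant shows that the view built in Steps 4 and 5 has the distribution of $V_0$. Clipping cannot increase the distance to $y\in[0,1]$, and outside $\mathcal E_1$ the squared error is at most one.

By Lemmas 7.1 and 8.1, the mean-squared error of $\hat g$ exceeds that of the flattened scheme by at most $\delta/2$. Flattening costs at most another $\delta/2$. ∎

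## 9. APPLICATIONS

### 9.1. Worst-Case Guarantees

For worst-case guarantees on Boolean columns, the histogram disappears from the statement. We allow $G$ to be defined on only some patterns, in which case accuracy is required only on those.

**COROLLARY 9.1.** *Let $\Sigma=\{0,1\}$, $N\le(1-\varepsilon)u$, and $0<\delta\le1/2$. Suppose a $c$-bit scheme estimates $G$ with mean-squared error at most $\tau$ on every instance. Then a sample of rate*
$$
q=\min\Bigl\{1,\ \frac{C\,(c+\ln(1/\delta))}{\varepsilon^3u}\Bigr\}
$$
*estimates $G$ with mean-squared error at most $\tau+\delta$ on every instance. Here $C$ is an absolute constant.*

PROOF. We may assume $q<1$, which for large $C$ implies $\varepsilon u\ge8$. A sample of rate $q$ can simulate two independent samples of rate $q/2$, because their union has rate at most $q$.

Scale up the number of ones seen in the first sample, and clip the result to $[0,N]$. Call this estimate $\hat w$. By a Chernoff bound, it is within $\varepsilon u/8$ of the number of ones in $z$, except with probability $2e^{-\Omega(\varepsilon^2qu)}\le\delta/2$.

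Choose the histogram
$$
\ell_1=\lfloor\hat w+(u-N)/2\rfloor,\qquad \ell_0=u-\ell_1 .
$$
Both counts are at least $\varepsilon u/4$. When $\hat w$ is accurate, each exceeds the corresponding count in $z$ by at least $\varepsilon u/4$, so $z$ has slack $\varepsilon/4$. Apply Theorem 2.1 to the second sample, with parameters $\varepsilon/4$ and $\delta/2$. ∎

For a partial function $G$ from $\{0,1\}^N$ to $\{0,1\}$, let $\mathrm{bits}(G,u)$ be the least size of a scheme that is correct with probability at least $2/3$ on every instance. This is the public-coin one-way communication complexity when the sender holds $x$ and the receiver holds $I$. Let $q^*(G)$ be the infimum of the sampling rates that give the same guarantee.

**COROLLARY 9.2.** *For every nonconstant partial Boolean function $G$ and $N\le(1-\varepsilon)u$,*
$$
\Omega\bigl(\varepsilon^3u\,q^*(G)\bigr)\le\mathrm{bits}(G,u)\le O\bigl(u\,q^*(G)\bigr).
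$$

PROOF. For the lower bound, a correct scheme has $c\ge1$, since $G$ is nonconstant. Repeat it a constant number of times to reduce its error probability to $1/100$. Apply Corollary 9.1 with $\delta=1/100$ and round the estimate. By Markov's inequality, the resulting sample test errs with probability at most $8/100$.

For the upper bound, combine a constant number of independent samples to get error at most $1/10$. Give up if their total size exceeds ten times its expectation, which happens with probability at most $1/10$. Rounding the size is harmless because a nonconstant $G$ has $Nq^*(G)\ge1/3$. ∎

Sampling lower bounds are often elementary. Suppose two distributions on $\{0,1\}^m$ have equal marginals on every set of fewer than $d$ coordinates. Draw $n$ independent blocks, all from the first distribution or all from the second. The two sample distributions agree unless some block has at least $d$ sampled coordinates. Their total variation distance is thus at most
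$$
n\binom md q^d\le n\Bigl(\frac{emq}{d}\Bigr)^d. \tag{4}
$$

For example, let $f$ be a fixed Boolean function of sign degree $d\ge2$. Linear programming duality gives two such distributions, one supported on each of the two preimages of $f$. Corollary 9.2 and (4) show that deciding whether $f$ is true on all blocks or false on all blocks takes $\Omega(u^{1-1/d})$ bits, whenever $N/u$ is a constant below one. This recovers the classical lower bound of Bun et al. [2026].

### 9.2. Workload-Driven Synopses

Call a distribution on pairs $(x,I)$ *key-symmetric* if it is invariant under permutations of $U$. Such a workload may favor any patterns, and so may encode any prior on match frequencies, but it attaches no meaning to the names of the keys.

**COROLLARY 9.3.** *Consider a key-symmetric workload whose columns have a fixed histogram and whose patterns have slack $\varepsilon$. With $q$ as in Theorem 2.1, the posterior mean of $G(z)$ given a sample of rate $q$ has average squared error at most that of any $c$-bit scheme, plus $\delta$.*

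PROOF. The orbits of the permutations of $U$ are the supports of the distributions $\mathcal D_z$, so the workload is a mixture of them. Average Theorem 2.1 over this mixture. The posterior mean has no larger average squared error than $\hat g$. ∎

The competing scheme may know the workload distribution exactly. Its synopsis may also be trained on any log of earlier queries that is independent of the new query given $x$, since that is just a randomized map from $x$ to $M$.

### 9.3. Antijoin Cardinality

Let there be $n$ outer rows with disjoint candidate lists, each of length at most $m$. A candidate *matches* if its value is one. We want the number of rows with no match, within $\alpha n$ and with probability at least $2/3$, on every instance.

Let $e_d(m)$ be the least uniform error with which a polynomial of degree at most $d$ approximates $\mathbf 1[K=0]$ on $K\in\{0,\dots,m\}$.

**THEOREM 9.4.** *The optimal synopsis size for this problem is as follows.*

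*(a) Fix $m$, $d\ge1$, and $\alpha$ with $e_d(m)<\alpha<e_{d-1}(m)$. For large $n$ and $u\ge2nm$, it is $\Theta(u\,n^{-1/d})$ bits, with constants depending on $m$ and $\alpha$.*

*(b) There is an absolute constant $C$ with the following property. Let $n\ge C$, $n^{-1/4}\le\alpha\le1/6$, and $m_0=\lceil C\ln^2n/\ln(1/\alpha)\rceil$. If $m\ge m_0$ and $u\ge2nm_0$, it is*
$$
\Theta\Bigl(u\,\frac{\ln(1/\alpha)}{\ln n}\Bigr)\ \text{bits}.
$$

*Both bounds are attained by a uniform sample and an estimator that is linear in the sample match frequency histogram.*

PROOF. *Lower bounds.* Use lists of length exactly $m'\le m$, and suppose $e_{d-1}(m')>0$. Linear programming duality gives a function $\psi$ on $\{0,\dots,m'\}$ that is orthogonal to all polynomials of degree below $d$, with $\|\psi\|_1=1$ and $\psi(0)=e_{d-1}(m')$.

Twice the positive part and twice the negative part of $\psi$ are probability distributions $\nu_+$ and $\nu_-$. Their moments agree below order $d$, and
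$$
\nu_+(0)=2e_{d-1}(m'),\qquad \nu_-(0)=0 .
$$

Fix one of these distributions. Independently for each row, draw $K$ from it and let a uniform $K$-subset of the candidates match. The probability of any assignment to $j$ candidates is a polynomial in $K$ of degree at most $j$, so (4) applies.

Under $\nu_-$ the antijoin is empty. Under $\nu_+$ its size is binomial with mean $2e_{d-1}(m')\,n$. With either choice of parameters below, Chebyshev's inequality shows that this size exceeds $2\alpha n$ with probability at least $0.9$.

Let $G$ distinguish size zero from size above $2\alpha n$. An estimate within $\alpha n$ decides $G$. A sample test for $G$ has acceptance probabilities that differ by at least $0.9\cdot\frac23-\frac13>\frac14$ on the two distributions. Hence (4) gives
$$
q^*(G)\ge\frac{d}{em'}\,(4n)^{-1/d}. \tag{5}
$$
For (a), take $m'=m$ and apply Corollary 9.2 with $\varepsilon=1/2$.

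For (b), we use the approximate degree of OR [Buhrman et al. 1999]. There is a constant $\gamma>0$ such that $e_j(m')>\beta$ whenever $2^{-m'}\le\beta\le1/3$ and $j<\gamma\sqrt{m'\ln(1/\beta)}$. Take $m'=m_0$, $\beta=2\alpha$, and $d=\lceil\ln n\rceil$. For large $C$, this gives $e_{d-1}(m_0)>2\alpha$. The right side of (5) is then $\Omega(\ln(1/\alpha)/\ln n)$, and Corollary 9.2 applies again.

*Upper bounds.* A row with $K$ matches has $J\sim\mathrm{Bin}(K,q)$ sampled matches, independently of the other rows. We output the sum over the rows of a coefficient $w_J$.

For (a), write a best approximating polynomial as $P(K)=\sum_{r\le d}a_r\binom Kr$, and set
$$
w_j=\sum_{r\le d}a_r\binom jr q^{-r}.
$$
Then $\mathbb E\,w_J=P(K)$. Since $\mathbb E\binom Jr^2\le4^mq^r$, we also have $\mathbb E\,w_J^2=O(q^{-d})$. The total bias is at most $e_d(m)\,n$, and the total variance is $O(nq^{-d})$. By Chebyshev's inequality, some $q=O(n^{-1/d})$ gives failure probability at most $1/4$.

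For (b), we use the Poisson smoothing of Orlitsky et al. [2016]. Put $\lambda=2\ln(2/\alpha)$ and $q=8\lambda/\ln n$. If $q>1/2$, store the whole column. Otherwise let $t=(1-q)/q\ge1$, let $\Lambda$ be Poisson with mean $\lambda$, and set
$$
w_j=(-t)^j\Pr[\Lambda\ge j].
$$
Then $w_0=1$. For $K\ge1$,
$$
\mathbb E\,w_J=(1-q)^K\,\mathbb E\Bigl[(-1)^\Lambda\binom{K-1}{\Lambda}\Bigr]=(1-q)^Ke^{-\lambda}L_{K-1}(\lambda),
$$
where $L_{K-1}$ is the Laguerre polynomial. It satisfies $|L_{K-1}(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ [Szegő 1975], so the total bias is at most $\alpha n/2$.

Also, $|w_j|\le\mathbb E\,t^\Lambda\le e^{\lambda/q}=n^{1/8}$. The total variance is thus at most $n^{5/4}$, which is at most $\alpha^2n^2/16$ for large $n$. The failure probability is again at most $1/4$.

In both cases, give up if the sample has more than $20qu$ entries. This adds at most $1/20$ to the failure probability. ∎

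### 9.4. Discussion

Within our model, these results support two design choices of Rusu et al. [2015]. A sample combined with the correct prior competes with any synopsis a constant factor smaller. Linear functions of the match frequency histogram attain the optimal order of space in both regimes of Theorem 9.4.

There are limits to this conclusion. Our estimators see the candidate lists in full and know which keys were selected. The constants are large, and Algorithm 1 is not efficient in general, although the estimators of Theorem 9.4 are explicit. Other synopses can also win when the key tuples come from a small known family, or when the names of keys predict their values.

## 10. RELATED WORK

*Antijoin Estimation.* Joshi and Jermaine [2009] and Rusu et al. [2015] develop estimators based on the match frequency histogram. Estimating its zeroth entry from a sample is closely related to lossy population recovery, whose sample complexity is studied by De et al. [2017] and Polyanskiy et al. [2017]. The sampling calculations in Section 9.3 follow that literature and Orlitsky et al. [2016]. The new part of Theorem 9.4 is the lower bound against all synopses.

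*Synopsis Lower Bounds.* Alon et al. [2002], Kaushik et al. [2005], and Liu and Wang [2020] prove space lower bounds for join estimation. Liberty et al. [2016] show that row sampling is essentially space-optimal for itemset frequencies. These results concern specific aggregates, whereas Theorem 2.1 uses only boundedness.

*Hidden Partition Problems.* Gavinsky et al. [2008] and Verbin and Yu [2011] prove tight classical one-way bounds for parities of hidden blocks. Doriguello and Montanaro [2020] consider general block functions and conjecture that sign degree governs the complexity. Bun et al. [2026] prove this conjecture by Fourier analysis, and theirs is the closest earlier result. Corollary 9.2 requires neither blocks of constant size nor any block structure. It does not cover their quantum results. Indeed, the separation of Gavinsky et al. shows that it fails for quantum synopses.

*Lifting Theorems.* Göös et al. [2017] simulate randomized protocols by decision trees using a gadget of polynomial size. Mande et al. [2022] obtain one-way lifting with constant-size gadgets for total functions, and for partial functions under deterministic protocols. In our setting the receiver chooses an arbitrary tuple of keys, the column need only be a constant factor longer than the pattern, and the resulting algorithm is a uniform sample.

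*Techniques.* Flattening is a form of randomized response [Warner 1965]. The reweighting in (3) is that of Horvitz and Thompson [1952], and replacing variables one at a time follows Lindeberg's method. The swapping argument in Lemma 6.1 uses the symmetrization of Vapnik and Chervonenkis [1971]. Controlling the swap signs through limited information also appears in Steinke and Zakynthinou [2020]. Our contribution is the pattern-independent anchor and the replacement process built on it.

## 11. CONCLUSIONS AND FUTURE WORK

For queries that skip a constant fraction of a Boolean column, a synopsis built without knowing the keys can be replaced by a uniform sample of comparable size, at a small additive cost in worst-case mean-squared error. Lower bounds for arbitrary synopses thereby reduce to calculations about samples, which yield tight bounds for antijoin cardinality.

Three questions remain. The loss in Corollary 9.2 lies between order $1/\varepsilon$ and $1/\varepsilon^3$, and its exact order is open. Theorem 2.1 weakens when some value is rare, so columns with many rare values need a different treatment. Finally, we do not know when an efficient scheme can be replaced by an efficient sampling-based estimator.

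## REFERENCES

S. Acharya, P. B. Gibbons, V. Poosala, and S. Ramaswamy. 1999. Join synopses for approximate query answering. In *SIGMOD*.

N. Alon, P. B. Gibbons, Y. Matias, and M. Szegedy. 2002. Tracking join and self-join sizes in limited storage. *J. Comput. Syst. Sci.* 64, 3.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. 1999. Bounds for small-error and zero-error quantum algorithms. In *FOCS*.

M. Bun, J. F. Doriguello, J. Kallaugher, and N. Voronova. 2026. Characterizing quantum advantage for generalizations of the Boolean Hidden Matching problem. arXiv:2610.06789.

A. De, R. O'Donnell, and R. A. Servedio. 2017. Sharp bounds for population recovery. arXiv:1703.01474.

J. F. Doriguello and A. Montanaro. 2020. Exponential quantum communication reductions from generalizations of the Boolean Hidden Matching problem. In *TQC*.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. 2008. Exponential separation for one-way quantum communication complexity, with applications to cryptography. *SIAM J. Comput.* 38, 5.

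M. Göös, T. Pitassi, and T. Watson. 2017. Query-to-communication lifting for BPP. In *FOCS*.

D. G. Horvitz and D. J. Thompson. 1952. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47.

S. Joshi and C. Jermaine. 2009. Sampling-based estimators for subset-based queries. *VLDB J.* 18, 1.

R. Kaushik, J. F. Naughton, R. Ramakrishnan, and V. T. Chakaravarthy. 2005. Synopses for query optimization: A space-complexity perspective. *ACM Trans. Database Syst.* 30, 4.

E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. 2016. Space lower bounds for itemset frequency sketches. In *PODS*.

T. Liu and C. Wang. 2020. Understanding the hardness of approximate query processing with joins. arXiv:2010.00307.

N. S. Mande, S. Sanyal, and S. Sherif. 2022. One-way communication complexity and non-adaptive decision trees. In *STACS*.

A. Orlitsky, A. T. Suresh, and Y. Wu. 2016. Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci.* 113, 47.

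Y. Polyanskiy, A. T. Suresh, and Y. Wu. 2017. Sample complexity of population recovery. In *COLT*.

F. Rusu, Z. Zhuang, M. Wu, and C. Jermaine. 2015. Workload-driven antijoin cardinality estimation. *ACM Trans. Database Syst.* 40, 3, Article 16.

T. Steinke and L. Zakynthinou. 2020. Reasoning about generalization via conditional mutual information. In *COLT*.

G. Szegő. 1975. *Orthogonal Polynomials* (4th ed.). American Mathematical Society.

V. N. Vapnik and A. Ya. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 2.

E. Verbin and W. Yu. 2011. The streaming complexity of cycle counting, sorting by reversals, and other problems. In *SODA*.

S. L. Warner. 1965. Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* 60.
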